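# A Relative Entropy Proof of Logarithmic Convergence for Data Augmentation on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

Key phrases. Data Augmentation, EM Algorithm, Relative Entropy, Coupling, Convergence Rate.

AMS Subject Classifications. 60J05, 60J22, 62F15.

Running Title. Data Augmentation and Relative Entropy.

## 1. Introduction.

Rosenthal [R1] studied the Data Augmentation algorithm of Tanner and Wong [TW] for $n$ noisy observations of a $K$-sided die. His main result is that, with a uniform prior and suitable assumptions on the noise and the data, the algorithm is close to the posterior in total variation after $O(\log n)$ steps, from every starting point.

His proof compares the Markov chain with a dynamical system. It follows the chain through three regions, using variance estimates and Chebyshev's inequality to keep it near a deterministic orbit, and then obtains a minorization from a normal approximation. For $K>2$, convergence of the dynamical system needs a separate analysis, which is carried out in two special cases.

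In this paper we give a shorter proof, which is the same for every $K$. It follows a single quantity, the relative entropy $D$ of the maximum likelihood estimate with respect to the current state. The dynamical system is the EM algorithm, which is known to decrease $D$. The key observation is that the randomness of one Data Augmentation step costs only $O(1/n)$ in the mean of $D$, *uniformly up to the boundary of the simplex*. Moreover, the identity behind the decrease of $D$ also shows that two copies of the chain can be made to meet once $D=O(1/n)$. We therefore need no variance estimate, no tracking of orbits, and no limit theorem.

The resulting theorem contains Theorem 5 and Corollaries 7 and 10 of [R1]. It also gives Theorem 3 of [R1], on coin-tossing, for every value of the data for which that statement is true. Two borderline values, claimed in a remark of [R1] but not covered by its proof, turn out to be exceptions.

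Several ingredients are borrowed. The entropy inequality for the EM iteration, Lemma 3(i) below, is due to Csiszár and Tusnády [CT]; see also [C] and [Z]. The overlap estimate adapts the usual proof of the Bretagnolle–Huber inequality [BH]. Coupling through a drift condition on two copies follows [R2], and using pairwise overlap in place of minorization follows [RR]. Concave changes of drift function are standard; see [DFMS]. We prove what we use of these.

We know of no later proof of Rosenthal's worst-case bound, but there is related work. Ascolani and Zanella [AZ] use Bayesian asymptotics to bound mixing times of Gibbs samplers from warm starts. Jonasson [J] finds sharp mixing times for chains with increments of order $1/n$, including single-site samplers for multinomial mixtures, under a Lyapunov condition of the same shape as ours. Kamatani [K] finds a $\sqrt n$ time scale for Data Augmentation when a true mixture weight is zero, which is the phenomenon behind the two exceptions.

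Section 2 states the theorem and proves a coupling lemma. Section 3 proves the theorem. Sections 4 and 5 check its hypothesis in the two-element and general settings of [R1].

## 2. Preliminaries.

Let $\mathcal X=\{1,\dots,K\}$, and let $\Delta$ be the simplex of probability vectors on $\mathcal X$. The unobserved variables $X_1,\dots,X_n$ are independent with law $\theta\in\Delta$. Each is observed independently through a known stochastic matrix $p$, so that $Y_i=b$ with probability $p_{ab}$ when $X_i=a$. The prior on $\theta$ is uniform, and $\mu$ denotes the posterior given $Y_1,\dots,Y_n$.

Let $n_b$ be the number of $i$ with $Y_i=b$. As in [R1], we fix $p$ and a vector $\gamma\in\Delta$, and assume that
$$|n_b-n\gamma_b|<1\qquad\text{for all } b .$$
Values with $\gamma_b=0$ are never observed, so *from now on the index $b$ runs only over values with $\gamma_b>0$*. We assume that the corresponding columns of $p$ are non-zero, so that the data are possible. Put $\gamma_*=\min_b\gamma_b$, and set
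$$\eta_b(\theta)=\sum_a\theta_ap_{ab},\qquad q_{ab}(\theta)=\frac{\theta_ap_{ab}}{\eta_b(\theta)} .$$
We write $q_b(\theta)$ for the probability vector $(q_{ab}(\theta))_{a\in\mathcal X}$.

One step of the algorithm from $\theta$ has two parts.

1. Draw $x_1,\dots,x_n$ independently, with $x_i\sim q_{Y_i}(\theta)$. Call their joint law $Q_\theta$, and let $S_a$ be the number of $i$ with $x_i=a$.
2. Draw the new state from the Dirichlet distribution $\mathcal D(S_1+1,\dots,S_K+1)$.

If $\eta_b(\theta)=0$, then $q_b(\theta)$ may be defined arbitrarily. This can matter only at the first step, after which all coordinates are almost surely positive. Let $P$ be the transition kernel, and $\pi_k$ the law of the chain after $k$ steps. The two parts sample from the two conditionals of the joint posterior of $\theta$ and $(X_i)$, so $\mu$ is stationary.

The normalized log-likelihood, its partial derivatives, and the dynamical system $e:\theta\mapsto(e_a(\theta))_a$ of [R1] are given by
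$$\ell(\theta)=\sum_b\gamma_b\log\eta_b(\theta),\qquad r_a(\theta)=\sum_b\frac{\gamma_bp_{ab}}{\eta_b(\theta)},\qquad e_a(\theta)=\sum_b\gamma_bq_{ab}(\theta)=\theta_ar_a(\theta).$$
Let $f$ maximize the concave function $\ell$ on $\Delta$. Then each $\eta_b(f)$ is positive. Since $\sum_af_ar_a(f)=1$, the derivative of $\ell$ at $f$ towards the $a$-th vertex is $r_a(f)-1$. These derivatives are non-positive and have $f$-average zero, so
$$r_a(f)\le1\quad\text{for all }a,\qquad\text{with equality if }f_a>0. \tag{1}$$
In particular, $e(f)=f$.

We call $(p,\gamma)$ **non-degenerate** if the maximizer $f$ is unique, and $r_a(f)<1$ whenever $f_a=0$.

**Theorem 1.** *If $(p,\gamma)$ is non-degenerate, there are $\Lambda>0$ and $\alpha\in(0,1)$, depending only on $p$ and $\gamma$, such that for all $n\ge2$, all initial distributions $\pi_0$, and all $k$,*
$$\|\pi_k-\mu\|\le(1-\alpha)^{\lfloor k/(\Lambda\log n)\rfloor}, \tag{2}$$
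*where $\|\cdot\|$ is total variation distance.*

**Remarks.**

1. The proof allows $\Lambda$ and $\alpha$ to be computed from $p$, $\gamma$ and $f$.
2. Like the theorems of [R1], this is an upper bound for the uniform prior. We do not pursue the remarks there about tightness and other priors.

The following lemma reduces (2) to three one-step estimates. We write $PV(\theta)=\int V(\xi)\,P(\theta,d\xi)$.

**Lemma 2.** *Let $P$ be any Markov kernel on $\Delta$ with stationary distribution $\mu$. Let $0<c\le1\le C$, put $R=4C/c$, and let $n\ge R$. Suppose that a measurable function $V:\Delta\to[0,\infty]$ satisfies*

*(a) $PV\le C\log n$ everywhere;*

*(b) $PV\le V-c\min(V,1)+C/n$ wherever $V$ is finite;*

*(c) $1-\|P(\theta,\cdot)-P(\theta',\cdot)\|\ge\frac12\exp\big(-Cn(V(\theta)+V(\theta'))\big)$ whenever $V(\theta)$ and $V(\theta')$ are finite.*

*Then (2) holds with $\Lambda=11R$ and $\alpha=\frac14\exp(-CR)$.*

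**Proof.** Run two independent copies of the chain from arbitrary points, with filtration $(\mathcal F_k)$. Let $U_k$ be the sum of their values of $V$ at time $k$. By (a), $U_k$ is integrable for $k\ge1$. Put
$$\tau=\min\{k\ge1:U_k\le R/n\}.$$
If $U_k=u>R/n$, then (b) and the subadditivity of $\min(\cdot,1)$ give
$$E(U_{k+1}\mid\mathcal F_k)-u\;\le\;-c\min(u,1)+\frac{2C}n\;\le\;-\frac c2\min(u,1).$$

The function $\Phi(u)=u+\log(1+nu)$ is non-negative, increasing and concave. For $u\ge1/n$ we have $\Phi'(u)\ge1+1/(2u)$, and hence $\Phi'(u)\min(u,1)\ge\frac12$. Bounding $\Phi$ by its tangent at $U_k$, we obtain for $k\ge 1$ that
$$E(\Phi(U_{k+1})\mid\mathcal F_k)\le\Phi(U_k)-\frac c4\qquad\text{on }\{\tau>k\}.$$
Thus $\Phi(U_{k\wedge\tau})+\frac c4(k\wedge\tau)$, $k\ge1$, is a supermartingale. Since $\Phi(u)\le2u+\log n$, condition (a) gives
$$E(\tau-1)\le\frac4c\,E\Phi(U_1)\le\frac4c(4C+1)\log n\le5R\log n .$$
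Let $k_0=\lfloor11R\log n\rfloor$. Then $k_0-1\ge10R\log n$, so by Markov's inequality $\tau<k_0$ with probability at least $\frac12$.

Now alter the construction: couple the step from time $\tau$ to $\tau+1$ maximally, and keep the copies together if they meet there. By (c), they meet with conditional probability at least $\frac12\exp(-CR)$. So from any two starting points, the copies agree at time $k_0$ with probability at least $\alpha$.

Start the copies from $\pi_0$ and $\mu$, and repeat this construction in blocks of $k_0$ steps until it succeeds. The coupling inequality gives $\|\pi_k-\mu\|\le(1-\alpha)^{\lfloor k/k_0\rfloor}$, which implies (2). ∎

## 3. The case of a non-degenerate likelihood.

In this section we prove Theorem 1. Write $\mathrm{KL}(u\,\|\,v)=\sum_ju_j\log(u_j/v_j)$, omitting terms with $u_j=0$. For a maximizer $f$ of $\ell$, set
$$D(\theta)=\mathrm{KL}(f\,\|\,\theta),\qquad g(\theta)=\ell(f)-\ell(\theta)\ge0 .$$
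We shall apply Lemma 2 with $V=D$. The first lemma obtains both the deterministic decrease of $D$ and the overlap bound from one identity.

**Lemma 3.** *Let $f$ be any maximizer of $\ell$, and suppose that $D(\theta)$ and $D(\theta')$ are finite. Then*

*(i) $D(e(\theta))\le D(\theta)-g(\theta)$;*

*(ii) $1-\|Q_\theta-Q_{\theta'}\|\ge\frac12\exp\big(-n(D(\theta)+D(\theta'))/\gamma_*\big)$.*

**Proof.** We have $\theta_a>0$ whenever $f_a>0$, so each $\eta_b(\theta)$ is positive. If $q_{ab}(f)>0$, then
$$\log\frac{q_{ab}(f)}{q_{ab}(\theta)}=\log\frac{f_a}{\theta_a}-\log\frac{\eta_b(f)}{\eta_b(\theta)} .$$
Sum this against the weights $\gamma_bq_{ab}(f)$, whose marginals are $e(f)=f$ and $\gamma$. The result is
$$\sum_b\gamma_b\,\mathrm{KL}\big(q_b(f)\,\|\,q_b(\theta)\big)=D(\theta)-g(\theta). \tag{3}$$
By joint convexity of relative entropy, the left side is at least $\mathrm{KL}(e(f)\,\|\,e(\theta))=D(e(\theta))$. This proves (i).

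Relative entropy is additive over products, and $n_b\le n\gamma_b/\gamma_*$. So (3) also gives $\mathrm{KL}(Q_f\|Q_\theta)\le nD(\theta)/\gamma_*$, and likewise for $\theta'$. With sums taken over $\mathcal X^n$,
$$2\sum\min(Q_\theta,Q_{\theta'})\;\ge\;\Big(\sum\sqrt{Q_\theta Q_{\theta'}}\Big)^2\;\ge\;\exp\big(-\mathrm{KL}(Q_f\|Q_\theta)-\mathrm{KL}(Q_f\|Q_{\theta'})\big).$$
The first inequality is Cauchy–Schwarz, together with $\sum\max(Q_\theta,Q_{\theta'})\le2$. The second is Jensen's inequality for the logarithm of $\sqrt{Q_\theta Q_{\theta'}}/Q_f$ under $Q_f$. Since $\sum\min(Q_\theta,Q_{\theta'})=1-\|Q_\theta-Q_{\theta'}\|$, this proves (ii). ∎

The next lemma accounts for the randomness of a step. Its error term does not grow when a coordinate is small, and for this reason the escape from the boundary needs no separate treatment. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

**Lemma 4.** *Let $\xi$ be the result of one step from any $\theta\in\Delta$, and let $m_a=E(S_a)/n$. Then*
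$$E(-\log\xi_a)\le\min\Big(H_{n+K-1},\;-\log m_a+\frac Kn\Big).$$

**Proof.** Given the counts, $\xi_a$ has the beta distribution with parameters $S_a+1$ and $n+K-1-S_a$. The standard formula for the mean logarithm of a beta variable gives
$$E(-\log\xi_a)=H_{n+K-1}-E(H_{S_a}),$$
which proves the first bound.

For the second we may assume $m_a>0$. For $0\le z\le1$, independence and the arithmetic-geometric mean inequality give
$$E(1-z)^{S_a}=\prod_{i=1}^n\big(1-z\,q_{aY_i}(\theta)\big)\le(1-m_az)^n .$$
Now use $H_j=\int_0^1\frac{1-(1-z)^j}{z}\,dz$ and substitute $w=m_az$:
$$E(H_{S_a})\;\ge\;\int_0^{m_a}\frac{1-(1-w)^n}{w}\,dw\;\ge\;H_n-\int_{m_a}^1\frac{dw}w\;=\;H_n+\log m_a .$$
Since $H_{n+K-1}-H_n\le K/n$, the second bound follows. ∎

It remains to compare $g$ with $D$. This is the only use of non-degeneracy, and it does not involve $n$.

**Lemma 5.** *If $(p,\gamma)$ is non-degenerate, there is $c\in(0,1]$ such that $g\ge c\min(D,1)$ on $\Delta$.*

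**Proof.** Put $A=\{a:f_a>0\}$, $h=\theta-f$, and $\sigma=\sum_{a\notin A}\theta_a$. Let $|h|$ be the Euclidean norm, and let $c_1,c_2,c_3$ denote positive constants depending only on $p$ and $\gamma$. Choose $\delta>0$ so that $|h|\le\delta$ implies $\theta_a\ge f_a/2$ for all $a$, and $u_b:=\eta_b(\theta)/\eta_b(f)\le2$ for all $b$.

Suppose first that $|h|\le\delta$. From $\log x\le x-1$,
$$D(\theta)\le\sum_{a\in A}\frac{f_a(f_a-\theta_a)}{\theta_a}=\sigma+\sum_{a\in A}\frac{h_a^2}{\theta_a}\le c_1(\sigma+|h|^2).$$
On the other hand, $-\log u\ge1-u+\frac14(u-1)^2$ for $0<u\le2$, and $\sum_b\gamma_bu_b=\sum_a\theta_ar_a(f)$. Hence, by (1),
$$g(\theta)\ge\sum_{a\notin A}(1-r_a(f))\,\theta_a+\frac14\sum_b\gamma_b(u_b-1)^2\ge c_2\big(\sigma+B(h)\big),$$
where
$$B(h)=\sum_{a\notin A}h_a^2+\sum_b\Big(\sum_ah_ap_{ab}\Big)^2 .$$
Here we used $r_a(f)<1$ for $a\notin A$, and $\sum_{a\notin A}h_a^2\le\sigma$.

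The quadratic form $B$ is positive definite on vectors with coordinate sum zero. Indeed, if such a vector $v\neq0$ had $B(v)=0$, then $f+\epsilon v$ would be a second maximizer in $\Delta$ for small $\epsilon$. Therefore
$$g(\theta)\ge c_3(\sigma+|h|^2)\ge(c_3/c_1)\,D(\theta)\qquad\text{for }|h|\le\delta .$$

If $|h|>\delta$, then convexity of $g$ and $g(f)=0$ give $g(\theta)\ge g(f+\delta h/|h|)\ge c_3\delta^2$. So we may take $c=\min(1,\,c_3/c_1,\,c_3\delta^2)$. ∎

**Proof of Theorem 1.** Take $V=D$, $c$ from Lemma 5, and $C=K+2/\gamma_*$. Suppose first that $n\ge R=4C/c$. We check the conditions of Lemma 2.

(a) Since $D(\xi)\le\sum_af_a(-\log\xi_a)$, Lemma 4 gives $PD\le H_{n+K-1}\le K+\log n\le C\log n$.

(b) Let $D(\theta)<\infty$. From $n_b\ge n\gamma_b-1$ we get $m_a\ge\big(1-\frac1{n\gamma_*}\big)e_a(\theta)$. As $n\gamma_*\ge2$, this implies $-\log m_a\le-\log e_a(\theta)+2/(n\gamma_*)$. Lemmas 4, 3(i) and 5 now give
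$$PD(\theta)\;\le\;D(e(\theta))+\frac Cn\;\le\;D(\theta)-c\min(D(\theta),1)+\frac Cn .$$

(c) The Dirichlet draw depends only on $x_1,\dots,x_n$, so $\|P(\theta,\cdot)-P(\theta',\cdot)\|\le\|Q_\theta-Q_{\theta'}\|$. Apply Lemma 3(ii).

This proves (2) for $n\ge R$. For $2\le n<R$, every Dirichlet density used by the algorithm is at least $\prod_a\xi_a^R$. Two copies can then be made to meet at each step with probability at least $\int_\Delta\prod_a\xi_a^R\,d\xi>0$. Since $\Lambda\log n\ge1$, (2) holds for these $n$ too, after decreasing $\alpha$. ∎

## 4. The case of a two-element state space.

Let $\mathcal X=\{0,1\}$, with $p_{10}=s$, $p_{01}=t$, and $0<s,t<\frac12$. We identify $\theta$, $\gamma$ and $e(\theta)$ with the masses they give to the point $1$. With $\eta=t+(1-s-t)\theta$, we have
$$\ell'(\theta)=\frac{(1-s-t)(\gamma-\eta)}{\eta(1-\eta)},\qquad e(\theta)-\theta=\theta(1-\theta)\,\ell'(\theta). \tag{4}$$

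**Corollary 6.** *The bound (2) holds for every $\gamma\in[0,1]$ other than $t$ and $1-s$, with constants depending only on $s$, $t$ and $\gamma$.*

**Proof.** If $t<\gamma<1-s$, then by (4) the unique maximizer is the interior point $(\gamma-t)/(1-s-t)$. If $\gamma<t$, it is $0$, and $\ell'(0)<0$. If $\gamma>1-s$, it is $1$, and $\ell'(1)>0$. Since $r_a(f)-1$ is the derivative towards the $a$-th vertex, each case is non-degenerate. ∎

This is Theorem 3 of [R1]. It is proved there for $t<\gamma<1-s$, and a subsequent remark asserts it for all $\gamma$. The next result shows that our two exclusions are necessary: at these values at least of order $\sqrt n$ steps are required, in agreement with the diffusion limit in [K]. By symmetry it suffices to treat $\gamma=t$.

**Proposition 7.** *Let $\gamma=t$, and start the chain at $0$. There is $M=M(s,t)$ such that for all $n,k\ge1$,*
$$\|\pi_k-\mu\|\ge1-M\,k^{1/2}n^{-1/4}.$$

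**Proof.** By (4), $e(\theta)\le\theta$. The mean of one step from $\theta$ is therefore
$$\frac{E(S_1)+1}{n+2}\le\frac{n\,e(\theta)+2}{n+2}\le\theta+\frac2n ,$$
so $\pi_k$ has mean at most $2k/n$.

Also $\ell$ is smooth and decreasing on $[0,1]$ with $\ell'(0)=0$, so $-M_1\theta^2\le\ell(\theta)-\ell(0)\le0$ for some $M_1=M_1(s,t)$. Since $t\le\eta\le1-s$ and $|n_1-n\gamma|<1$, the likelihood is within constant factors of $\exp(n\ell(\theta))$. Integrating over $[0,n^{-1/2}]$ to bound the normalizing constant, we see that $\mu$ has density at most $M_2\sqrt n$ for some $M_2=M_2(s,t)$.

For every $u>0$, Markov's inequality now gives
$$\|\pi_k-\mu\|\ge\pi_k([0,u])-\mu([0,u])\ge1-\frac{2k}{nu}-M_2\sqrt n\,u .$$
Take $u=k^{1/2}n^{-3/4}$. ∎

## 5. The case of a general finite state space.

Theorem 5 of [R1] asserts convergence in $O(\log n)$ steps provided that the orbits $e^k(\theta)$ converge exponentially fast to a common point, for all but finitely many $\theta$. It is contained in the following statement, which asks less of the dynamical system.

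**Proposition 8.** *Suppose there are $f^*\in\Delta$ and a set $G$ of strictly positive vectors, dense in $\Delta$, such that $e^k(\theta)\to f^*$ exponentially fast for each $\theta\in G$. (The rate and the constant may depend on $\theta$.) Then $(p,\gamma)$ is non-degenerate, so (2) holds.*

**Proof.** Let $f$ be any maximizer of $\ell$, and define $D$ using $f$. For $\theta\in G$, Lemma 3(i) gives $D(e^k(\theta))\le D(\theta)$ for all $k$. As $D:\Delta\to[0,\infty]$ is continuous, $D(f^*)\le D(\theta)$. Letting $\theta\to f$ within $G$ gives $D(f^*)=0$. So $f=f^*$, and the maximizer is unique.

Suppose that $f_a=0$ and $r_a(f)=1$. Then $r_a$ is positive wherever it is defined, and smooth near $f$. For $\theta\in G$, exponential convergence gives $\sum_j|r_a(e^j(\theta))-1|<\infty$. Hence the $a$-th coordinate of $e^k(\theta)$, which equals $\theta_a\prod_{j<k}r_a(e^j(\theta))$, has a positive limit. This contradicts $f_a=0$. By (1), we conclude that $r_a(f)<1$ whenever $f_a=0$. ∎

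**Remarks.**

1. Conversely, non-degeneracy gives exponential convergence of the dynamical system from the interior. Lemmas 3(i) and 5 show that $D(e(\theta))\le D(\theta)-c\min(D(\theta),1)$. If every $\theta_a\ge\epsilon$, then $D(\theta)\le\log(1/\epsilon)$, so $D$ falls below $\epsilon^2$ after $O(\log(1/\epsilon))$ iterations. By Pinsker's inequality, every coordinate is then within $\epsilon$ of that of $f$.
2. The faces of $\Delta$ are invariant under $e$. For $K\ge3$, the hypothesis of Theorem 5 of [R1] should therefore be read as also exempting boundary starting points, as is done in the proof of Proposition 9 there. Proposition 8 covers either reading.

Finally, the two concrete cases treated in [R1] need no study of the dynamical system at all.

**Corollary 9.** *The bound (2) holds if $p$ is invertible and the row vector $f=\gamma p^{-1}$ is strictly positive. This is so in each of the following cases.*

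*(i) $\gamma$ is uniform, and $p_{ab}=d<1/K$ for all $a\ne b$.*

*(ii) $\gamma$ is strictly positive and $y\max_b\gamma_b<z\min_b\gamma_b$, where*
$$y=\max_b\sum_{a\ne b}p_{ab},\qquad z=\min_b\Big(p_{bb}-\sum_{a\ne b}p_{ab}\Big).$$

**Proof.** Since $p$ is stochastic and $fp=\gamma$, the coordinates of $f$ sum to $1$. We have $\ell(f)-\ell(\theta)=\mathrm{KL}(\gamma\,\|\,\theta p)$, which is positive unless $\theta=f$. So $f$ is the unique maximizer. It has no zero coordinate, and Theorem 1 applies.

In case (i), $p$ has eigenvalues $1$ and $1-Kd>0$, and it fixes the uniform vector.

In case (ii), note that $z>0$. If $v$ is a row vector and $j$ maximizes $|v_j|$, then $|(vp)_j|\ge z|v_j|$. Thus $p$ is invertible, and $\max_a|f_a|\le\max_b\gamma_b/z$. If some $f_i\le0$, then
$$\gamma_i=\sum_af_ap_{ai}\le y\max_a|f_a|\le\frac yz\max_b\gamma_b<\min_b\gamma_b ,$$
which is impossible. ∎

Case (i) is Corollary 7 of [R1]. Case (ii), whose positivity argument is adapted from Lemma 8 of [R1], gives Corollary 10 of [R1] using only one of its four hypotheses.
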